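# Acceleration Without Convexity: The $1/T^2$ Rate for Smooth Quasi-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated gradient methods minimize a smooth convex function to accuracy $\epsilon$ with $O(1/\sqrt{\epsilon})$ gradient queries, in any dimension. For smooth *quasi-convex* functions, the best known dimension-free bound is $O(1/\epsilon)$.

We determine whether this gap can be closed. We give a deterministic algorithm that uses only the directions of gradients. It reaches the *global* minimum of a strictly quasi-convex function to accuracy $\epsilon$ with $O(\epsilon^{-1/2}\log(1/\epsilon))$ queries, provided that a fixed number of derivatives are bounded (twenty suffice). Up to the logarithm, this is optimal even for convex quadratics. A Lipschitz Hessian is already enough for the same algorithm to beat $1/\epsilon$.

In contrast to the convex case, the additional smoothness is necessary. If only the gradient is Lipschitz, every deterministic first-order method needs $\Omega(1/\epsilon)$ queries.

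## 1 Introduction

Momentum is routinely used to train non-convex models, but its global guarantees rest on convexity or on close relatives of it. For a convex objective with a Lipschitz gradient, acceleration lowers the error after $T$ steps from $O(1/T)$ to $O(1/T^2)$ (Nesterov, 1983). The analysis needs the gradient to be large whenever the error is large. This fails on plateaus, where the gradient can be arbitrarily small far from the optimum.

Quasi-convex functions, whose sublevel sets are convex, are the basic model of tractable objectives with plateaus. They include saturating transformations of convex losses, and ratios of a non-negative convex function to a positive concave one. Normalized Gradient Descent (NGD) minimizes smooth, strictly quasi-convex functions at rate $O(1/T)$. To our knowledge, it has remained open whether any first-order method has a better dimension-free rate on this class, under any amount of smoothness.

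We show that the answer depends on the number $p$ of bounded derivatives. The table lists our bounds on the number of queries, omitting one logarithmic factor in the upper bounds.

| Bounded derivatives | Previous upper bound | Our upper bound | Lower bound |
|---|---|---|---|
| $p=2$ | $\epsilon^{-1}$ | $\epsilon^{-1}$ | $\epsilon^{-1}$ |
| $p=3$ | $\epsilon^{-1}$ | $\epsilon^{-8/9}$ | $\epsilon^{-2/3}$ |
| $4\le p<20$ | $\epsilon^{-1}$ | $\epsilon^{-1/2-1/p}$ | $\epsilon^{-1/2}$ (classical) |
| $p\ge 20$ | $\epsilon^{-1}$ | $\epsilon^{-1/2}$ | $\epsilon^{-1/2}$ (classical) |

Our contributions:

- We prove a dichotomy for smooth quasi-convex functions. At any sufficiently suboptimal point, either the gradient separates the point from the minimizer by a large margin, or a short line search makes substantial progress. No lower bound on the norm of the gradient is assumed.

- We present Accelerated Normalized Gradient Descent (ANGD), which benefits from both cases. It attains all the upper bounds in the table without knowing $p$ or any smoothness constant.

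- We prove that acceleration is impossible for $p=2$, and that the full $1/T^2$ rate is impossible for $p=3$.

### 1.1 Related Work

NGD for quasi-convex objectives goes back to Nesterov (1984); see also Kiwiel (2001). The closest guarantee to ours is the $O(1/\epsilon)$ bound of Hazan, Levy and Shalev-Shwartz (2015), which needs smoothness only near the optimum. These analyses place a ball around the minimizer inside a sublevel set, and deduce that a normalized step approaches the minimizer. We use this argument too, with the ball replaced by a longer segment in the direction of the current gradient.

Acceleration beyond convexity is known for *quasar-convex* functions, also called weakly quasi-convex (Hardt, Ma and Recht, 2018). These satisfy $\langle\nabla f(x),x-x^*\rangle\ge\gamma(f(x)-f(x^*))$. Accelerated methods were given by Nesterov, Gasnikov, Guminov and Dvurechensky (2021), by Hinder, Sidford and Sohoni (2020), and, with constraints, by Martínez-Rubio (2025). Their complexity grows with $1/\gamma$, which is unbounded over our class for every $p$. We take the coupling of two sequences by a line search from the first of these papers, and its implementation by bisection from the second. The view of acceleration as a trade-off between two kinds of progress is developed by Allen-Zhu and Orecchia (2017).

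Higher-order smoothness is known to help first-order methods find stationary points (Carmon, Duchi, Hinder and Sidford, 2017). On a plateau, however, a small gradient says nothing about the function value.

Our analysis is related to two rigidity phenomena. Debreu and Koopmans (1982) showed that quasi-convexity of a sum of functions of separate variables forces convexity properties on the summands. Ahmadi, Olshevsky, Parrilo and Tsitsiklis (2013) showed that quasi-convex polynomials have a restricted structure. The statements of this kind that we need are proved below.

## 2 Definitions and Notations

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms, and $\mathbb B(x,r)$ for the closed ball of radius $r$ around $x$. Subscripts on functions of two variables denote partial derivatives. The notation $A\lesssim B$ means that $A\le CB$ for an absolute constant $C$.

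**Definition 2.1 (Quasi-Convexity).** A function is *quasi-convex* if its sublevel sets are convex. A differentiable quasi-convex function is *strictly quasi-convex* if each of its stationary points is a global minimizer.

Strictness, also known as pseudo-convexity, is the usual assumption for gradient methods in this setting. It permits arbitrarily small gradients. Every differentiable quasi-convex $f$ satisfies

$$f(y)\le f(x)\ \Longrightarrow\ \langle\nabla f(x),y-x\rangle\le0. \tag{1}$$

Applying (1) to $y+\tau\nabla f(x)$ for a small $\tau>0$ gives

$$\nabla f(x)\ne0\ \text{ and }\ \langle\nabla f(x),y-x\rangle\ge0\ \Longrightarrow\ f(y)\ge f(x). \tag{2}$$

**Definition 2.2 (Smoothness).** Fix a starting point $x_1$, an integer $p\ge2$, and $\Lambda,R>0$. The class $\mathcal Q_p(\Lambda,R)$ consists of the strictly quasi-convex $C^p$ functions $f:\mathbb R^d\to\mathbb R$ that have a minimizer $x^*\in\mathbb B(x_1,R)$ such that

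$$\|\nabla^kf(x)\|\le\Lambda/R^k\qquad\text{for all }x\in\mathbb B(x^*,9R)\text{ and }2\le k\le p.$$

For a convex quadratic with an $L$-Lipschitz gradient, one may take $\Lambda=LR^2$ for every $p$. Our convergence exponents are

$$\alpha_2=1,\qquad \alpha_3=\frac98,\qquad \alpha_p=\frac{2p}{p+2}\quad(4\le p<20),\qquad \alpha_p=2\quad(p\ge20).$$

The classes shrink as $p$ grows. We therefore assume $p\le20$ in all upper bounds, so that constants depending on $p$ are absolute.

We will use the following standard interpolation inequality.

**Lemma 2.1 (Landau–Kolmogorov).** *Let $I$ be a compact interval of length $\ell$, let $J\subseteq I$ be an interval of length at least $\ell/2$, and let $\phi\in C^n(I)$ with $1\le n\le20$. Then for $0\le j\le n$,*

$$\sup_I|\phi^{(j)}|\lesssim\ell^{-j}\sup_J|\phi|+\ell^{\,n-j}\sup_I|\phi^{(n)}|.$$

*Proof.* Rescale so that $\ell=1$, and let $P$ be the Taylor polynomial of degree $n-1$ at the midpoint of $J$. The derivatives of $\phi-P$ of orders $0,\dots,n$ are bounded on $I$ by $\sup_I|\phi^{(n)}|$. By equivalence of norms on polynomials, the coefficients of $P$ are $\lesssim\sup_J|P|$. ∎

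## 3 Margin or Descent

Consider a point $y$ with normalized gradient $\hat g$. Its *margin* is $\langle\hat g,y-x^*\rangle$. If the margin is large, a step along $-\hat g$ approaches $x^*$. We show that if the margin is small, such a step lowers the objective.

Both quantities depend only on the restriction of $f$ to the plane through $y$ spanned by $x^*-y$ and $\hat g$. In the next lemma, $y$ is the point $(0,0)$, the minimizer is $(1,0)$, and the coordinate $s$ runs along $\hat g$.

**Lemma 3.1 (Margin or Descent).** *Let $F(u,s)$ be a quasi-convex $C^p$ function on $[-1,1]^2$ whose partial derivatives of orders $2,\dots,p$ are at most $1$ in absolute value. Suppose that*

$$F(0,0)=0,\qquad \min F=F(1,0)=-\Delta\ \text{ with }0<\Delta\le1,\qquad \gamma:=F_s(0,0)>0.$$

*Let $m>0$ and $m^2\le\rho\le1/2$, and suppose that both of the following hold:*

*(a) small margin: $-F_u(0,0)\le m\gamma$;*

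*(b) small descent: $F(0,s)\ge-\rho\Delta$ for all $|s|\le m$.*

*Then $\Delta\le C_0\,\rho^{\alpha_p}$, where $C_0\ge2$ is an absolute constant.*

The proof looks at the curvature $\lambda:=F_{ss}(0,0)$. If $\lambda$ is small, convexity of the sublevel sets carries this flatness all the way to the minimizer, which forces a large margin. If $\lambda$ is large, the smooth function $F_u(0,\cdot)$ must stay below a sharp kink, which forces $F_u(0,0)$ to be substantially negative. The rest of this section gives the details, under the hypotheses of Lemma 3.1.

### 3.1 The Width at the Minimizer

Call $w\in(0,1]$ *admissible* if $F(1,s)\le-\Delta/2$ for all $|s|\le w$.

**Lemma 3.2.** *Let $w$ be admissible. Then $w\le m$, and $F\le0$ on the wedge $\{(u,s):0\le u\le1,\ |s|\le uw\}$. Moreover,*

$$F_u(0,s)\le-\frac w2\,|F_s(0,s)|\qquad\text{for }|s|\le w/2. \tag{3}$$

*Proof.* Applying (1) to $(0,0)$ and $(1,w)$ gives $F_u(0,0)+w\gamma\le0$, so $w\le m$ by (a). The wedge is a triangle with $F\le0$ at its vertices, so $F\le 0$ throughout it.

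For $|s|\le w/2$, hypothesis (b) gives $F(0,s)\ge-\Delta/2\ge F(1,\pm w)$. By (1), $F_u(0,s)+(\pm w-s)F_s(0,s)\le0$. Choosing the sign of $F_s(0,s)$ yields (3). ∎

Since $F_s(1,0)=0$, we have $F(1,s)\le-\Delta+s^2/2$. Thus $\sqrt\Delta$ is admissible, and

$$\Delta\le m^2\le\rho. \tag{4}$$

This proves Lemma 3.1 for $p=2$. From now on $p\ge3$. The conclusion is immediate if $\Delta<\rho^2$, so we may also assume

$$\rho\le\Delta^{1/2},\qquad\text{and hence}\qquad m\le\Delta^{1/4}. \tag{5}$$

Let $k=\min\{p,4\}$. Taylor's theorem gives

$$\big|F(u,s)+F(u,-s)-2F(u,0)-F_{ss}(u,0)s^2\big|\le|s|^k. \tag{6}$$

The next lemma transports a curvature bound from the current point to the minimizer.

**Lemma 3.3.** *Let $\kappa,W\in(0,1]$ satisfy $\Delta\le\kappa W^2$, $W^{p-2}\le\kappa$, and $F(0,\pm W)\le3\kappa W^2$. Then:*

*(i) $|F_{uss}(0,s)|\lesssim\kappa^{1-1/(p-2)}$ for $|s|\le W/2$;*

*(ii) $c\min\{\kappa^{1/p}\sqrt{\Delta/\kappa},\ \Delta^{1/k}\}$ is admissible, for an absolute constant $c\in(0,1]$.*

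*Proof.* By quasi-convexity, $|F|\le3\kappa W^2$ on the triangle with vertices $(0,\pm W)$ and $(1,0)$. Apply Lemma 2.1 with $n=p$ and $j=2$ to each section of this triangle on which $u$ is fixed. We get

$$|F_{ss}(u,s)|\lesssim\frac{\kappa}{(1-u)^2}+W^{p-2}\lesssim\frac{\kappa}{(1-u)^2}\qquad\text{for }0\le u<1,\ |s|\le(1-u)W.$$

We now apply Lemma 2.1 to $u\mapsto F_{ss}(u,s)$, with $n=p-2$.

For (i), take $j=1$ and $I=J=[0,\ell]$ with $\ell=\kappa^{1/(p-2)}/2$. This gives $|F_{uss}(0,s)|\lesssim\kappa/\ell+\ell^{p-3}\lesssim\kappa^{1-1/(p-2)}$.

For (ii), take $s=0$, $j=0$, $I=[1-\ell,1]$ and $J=[1-\ell,1-\ell/2]$, with $\ell=\kappa^{1/p}$. This gives

$$|F_{ss}(1,0)|\lesssim\kappa/\ell^2+\ell^{p-2}\lesssim\kappa^{1-2/p}.$$

By (6) and $F(1,-s)\ge-\Delta$, it follows that $F(1,s)+\Delta\lesssim\kappa^{1-2/p}s^2+|s|^k$. For a small enough $c$, the left side is therefore at most $\Delta/2$ on the stated range. ∎

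We first use Lemma 3.3 with

$$\kappa=\max\{\lambda,\Delta^{1-2/k}\},\qquad W=\kappa^{1/(k-2)}.$$

Here $\kappa W^2=W^k\ge\Delta$ and $W^{p-2}\le W^{k-2}=\kappa$. By (6), $F(0,\pm W)\le\Delta+\lambda W^2+W^k\le3\kappa W^2$. Since $\sqrt{\Delta/\kappa}\le\Delta^{1/k}\le W$, we conclude that

$$w=c\,\kappa^{1/p}\sqrt{\Delta/\kappa}\quad\text{is admissible, and}\quad w\le W. \tag{7}$$

### 3.2 The Curved Case

Suppose that $\lambda\ge\Delta^{1-2/k}$, so that $\kappa=\lambda$. Let $0<\beta\le w/2$. Since $\beta^{k-2}\le W^{k-2}=\lambda$, Taylor's theorem gives

$$F_s(0,\beta)-F_s(0,-\beta)\ge2\lambda\beta-\beta^{k-1}\ge\lambda\beta.$$

Summing (3) over $s=\pm\beta$, we obtain

$$F_u(0,\beta)+F_u(0,-\beta)\le-w\lambda\beta/2.$$

On the other hand, let $\sigma=\lambda^{1/(p-2)}$. By Lemma 3.3(i), there is an absolute constant $C_1\ge1$ with

$$F_u(0,\beta)+F_u(0,-\beta)\ge2F_u(0,0)-C_1\lambda\beta^2/\sigma.$$

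Choosing $\beta=w\sigma/(4C_1)$ and using (7) yields

$$-F_u(0,0)\gtrsim w^2\lambda\sigma\gtrsim\Delta\lambda^{\theta},\qquad\text{where }\theta=\frac2p+\frac1{p-2}. \tag{8}$$

Next we bound $\gamma$ from above. Let $s=m\sqrt{\Delta/\lambda}$. Since $\lambda\ge\Delta^{1/2}$, we have $s\le m$, and (5) gives $s\le\lambda$. By (b),

$$-\rho\Delta\le F(0,-s)\le-\gamma s+\lambda s^2/2+s^3/6\le-\gamma s+\lambda s^2.$$

Hence $m\gamma\le(\rho+m^2)\sqrt{\Delta\lambda}\le2\rho\sqrt{\Delta\lambda}$. Together with (a) and (8), this shows that

$$\Delta\,\lambda^{2\theta-1}\lesssim\rho^2.$$

There are three ranges of $p$:

- If $p\ge7$, then $2\theta\le1$. Since $\lambda\le1$, we get $\Delta\lesssim\rho^2$.
- If $4\le p\le6$, then $2\theta>1$ and $\lambda\ge\Delta^{1/2}$. Hence $\rho^2\gtrsim\Delta^{1/2+\theta}\ge\Delta^{1+2/p}$.
- If $p=3$, then $2\theta-1=7/3$ and $\lambda\ge\Delta^{1/3}$. Hence $\rho^2\gtrsim\Delta^{16/9}$.

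In each range $\Delta\lesssim\rho^{\alpha_p}$, as required.

### 3.3 The Flat Case

Suppose that $\lambda<\Delta^{1-2/k}$. Then (7) gives $w=c\Delta^{4/9}$ for $p=3$, and $w=c\Delta^{1/4+1/(2p)}$ for $p\ge4$. Since $w^2\le m^2\le\rho$, this completes the proof of Lemma 3.1 for all $p<20$.

To reach the exponent $2$ we must remove the extra factor $\Delta^{1/(2p)}$. We do so by showing that the sublevel set cannot have a corner at the current point.

**Lemma 3.4 (No Corners).** *There is an absolute constant $c_0\in(0,1)$ such that no quasi-convex $C^{20}$ function $G(a,b)$ on $[-1/c_0,1/c_0]^2$ has all of the following properties:*

1. *$G(0,0)=0$ and $\|\nabla G(0,0)\|\le c_0$.*
2. *All partial derivatives of order $20$ are at most $c_0$ in absolute value.*
3. *$-c_0\le G(0,b)\le3$ for $|b|\le1$.*
4. *$\max\{|G_{bb}(0,0)|,|G_{bbbb}(0,0)|\}=1$.*
5. *$G(a,b)\le0$ whenever $|b|\le a\le1$.*

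The proof appears in Appendix A. We use the lemma to finish the flat case for $p=20$.

We may assume that $\Delta$ is below any fixed absolute constant $\Delta_0$, since otherwise (4) gives $\Delta\le\rho^2/\Delta_0$. Using (6) at $s=\Delta^{1/4}$ together with $F\ge-\Delta$ gives $\lambda\ge-3\sqrt\Delta$. Thus $|\lambda|\le3\sqrt\Delta$.

**Choosing the width.** Let $q=F_{ssss}(0,0)$ and define

$$h(s)=\max\{|\lambda|s^2,\ |q|s^4,\ s^6\}.$$

By Taylor's theorem,

$$F(0,s)+F(0,-s)\le2h(s). \tag{9}$$

We now redefine $W>0$ by $h(W)=\Delta$, and set $\kappa=\Delta/W^2$. Then

$$\Delta^{1/4}/2\le W\le\Delta^{1/6},\qquad \Delta^{2/3}\le\kappa\le4\sqrt\Delta\le1.$$

In particular $W^{18}\le\kappa$, and (9) gives $F(0,\pm W)\le3\Delta$. So Lemma 3.3 applies. Since $\kappa^{1/20}\ge\Delta^{1/30}$, the number

$$w=c\min\{W\Delta^{1/30},\ \Delta^{1/4}\}$$

is admissible. If the minimum is $\Delta^{1/4}$, then $w^2\le\rho$ gives $\Delta\lesssim\rho^2$ and we are done.

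Otherwise $w=cW\Delta^{1/30}$ and $W<\Delta^{13/60}$, and we will derive a contradiction. In this case $W^6<\Delta=h(W)$, so

$$h(s)=\max\{|\lambda|s^2,|q|s^4\}\ge\Delta\,(s/W)^4\qquad\text{for }|s|\le W. \tag{10}$$

**Rescaling.** Define

$$U=\Delta^{1/14},\qquad V=Uw,\qquad H=h(V),\qquad G(a,b)=F(Ua,Vb)/H.$$

The function $G$ is quasi-convex on $[-1/U,1/U]^2$. By (10),

$$H\gtrsim\Delta^{1+4/14+4/30}=\Delta^{149/105}.$$

We check that, for small enough $\Delta$, the function $G$ has all five properties of Lemma 3.4.

- Property 5 follows from Lemma 3.2, and property 4 follows from (10).

- The partial derivatives of $G$ of order $20$ are bounded by $U^{20}/H\lesssim\Delta^{1/105}$. This gives property 2.

- Let $\zeta=\sqrt{\rho\Delta/H}$. By (5), $\zeta\lesssim\Delta^{17/420}$. Since $V\le w\le m$, hypothesis (b) and (9) give $-\zeta^2\le G(0,b)\le2+\zeta^2$ for $|b|\le1$. This gives property 3.

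- By Lemma 2.1 and properties 2 and 3, $|G_{bb}(0,b)|\lesssim1$ for $|b|\le1$. Expanding the inequality $G(0,-\zeta)\ge-\zeta^2$ therefore gives $0<G_b(0,0)\lesssim\zeta$. By (5) and $W\ge\Delta^{1/4}/2$, we have $m/w\lesssim\Delta^{-1/30}$. Hence (3) and (a) give
$$0\le-G_a(0,0)\le\frac mw\,G_b(0,0)\lesssim\Delta^{17/420-1/30}=\Delta^{1/140}.$$
This gives property 1.

This contradicts Lemma 3.4 and completes the proof of Lemma 3.1. ∎

## 4 ANGD for Smooth Quasi-Convex Optimization

ANGD maintains two sequences. The sequence $v_t$ takes normalized steps of a fixed length, and gains when the margin is large. The sequence $x_t$ takes line-search steps, and gains when the margin is small. The gradient is evaluated near the best point of the segment between them, where it is useful to both.

> **Algorithm 1: Accelerated Normalized Gradient Descent (ANGD)**
>
> **Input:** number of iterations $T$, starting point $x_1$, radius $R$.
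>
> Set $v_1=x_1$, $\eta=R/\sqrt T$ and $K=\lceil2\log_2T\rceil$.
>
> **For** $t=1,\dots,T$:
> $$y_t=\mathrm{Search}(x_t,v_t),\qquad \hat g_t=\nabla f(y_t)/\|\nabla f(y_t)\|,$$
> $$x_{t+1}=\mathrm{Search}(y_t,\ y_t-2\eta\hat g_t),\qquad v_{t+1}=v_t-\eta\hat g_t.$$
>
> **Return:** $x_{T+1}$.
>
> **Procedure** $\mathrm{Search}(a,b)$. Write $D(z)=\langle\nabla f(z),b-a\rangle$. If $D(a)\ge0$, return $a$. If $D(b)\le0$, return $b$. Otherwise bisect $[a,b]$ $K$ times, keeping $D<0$ at the endpoint nearer to $a$ and $D\ge0$ at the other endpoint. Return the endpoint with $D\ge0$.

If a queried gradient is zero, the algorithm stops and returns that point, which is a global minimizer. We assume below that this does not happen.

### 4.1 Main Results

**Theorem 4.1.** *Let $p\ge2$ and $f\in\mathcal Q_p(\Lambda,R)$, in any dimension. ANGD makes $O(T\log(2T))$ gradient queries, and its output satisfies*

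$$f(x_{T+1})-f(x^*)\lesssim\Lambda\,T^{-\alpha_p}.$$

*In particular, for $p\ge20$ and $\epsilon\le\Lambda/2$, it finds an $\epsilon$-optimal point with $O\big(\sqrt{\Lambda/\epsilon}\,\log(\Lambda/\epsilon)\big)$ queries.*

**Remark 1.** ANGD uses neither function values nor gradient norms, and higher derivatives appear only in its analysis. Its iterates are unchanged if $f$ is replaced by $\varphi\circ f$ with $\varphi'>0$.

**Remark 2.** Every $C^\infty$ strictly quasi-convex function with a minimizer belongs to $\mathcal Q_{20}(\Lambda,R)$ for some finite $\Lambda$ and $R$. The $O(1/T^2)$ bound therefore applies to all such functions, and it does not deteriorate as their plateaus become flatter.

For convex functions, $p=2$ suffices for the $1/T^2$ rate. The next theorem shows that quasi-convex functions need more.

**Theorem 4.2.** *For every $p\ge2$ there is $c_p>0$ with the following property. For every $N\ge1$ and every deterministic algorithm that queries $(f,\nabla f)$ at $N$ points, there are a dimension $d$ and a function $f\in\mathcal Q_p(\Lambda,R)$ on which its output $\bar x$ satisfies*

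$$f(\bar x)-f(x^*)\ge c_p\,\Lambda\,N^{-\min\{2,\ p/2\}}.$$

The proof of Theorem 4.2 is in Section 4.2.2. For Theorem 4.1 we need the following guarantee for the line search, proved in Section 4.2.1.

**Lemma 4.1.** *The point $z=\mathrm{Search}(a,b)$ lies in $[a,b]$ and satisfies $\langle\nabla f(z),b-z\rangle\ge0$. If $a,b\in\mathbb B(x^*,3R)$, then also $f(z)\le\min_{[a,b]}f+18\Lambda/T^4$.*

*Proof of Theorem 4.1.* Each search makes at most $K+2$ queries, which gives the query count. Write $\alpha=\alpha_p$.

**Many rounds have a small margin.** Let $\mu_t=\langle\hat g_t,y_t-x^*\rangle$. By (1), $\mu_t\ge0$, and by Lemma 4.1, $\langle\hat g_t,v_t-x^*\rangle\ge\mu_t$. Hence

$$\|v_{t+1}-x^*\|^2\le\|v_t-x^*\|^2-2\eta\mu_t+\eta^2. \tag{11}$$

Summing over $t$ and using $R^2=T\eta^2$ gives $\sum_t\mu_t\le T\eta$. Call round $t$ *good* if $\mu_t\le2\eta$. At least $T/2$ rounds are good.

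**The iterates stay bounded.** Since $\mu_t\ge0$, every $z\in[y_t,y_t-2\eta\hat g_t]$ satisfies $\|z-x^*\|^2\le\|y_t-x^*\|^2+4\eta^2$. Also $y_t\in[x_t,v_t]$. Together with (11), this shows that $\max\{\|x_t-x^*\|^2,\|v_t-x^*\|^2\}$ grows by at most $4\eta^2$ per round. All searched segments therefore lie in $\mathbb B(x^*,\sqrt5R)\subset\mathbb B(x^*,3R)$.

Let $\Lambda'=3^p\Lambda$ and $\xi=2/T^4$, and define

$$D_t=\frac{f(x_t)-f(x^*)}{\Lambda'},\qquad \Delta_t=\frac{f(y_t)-f(x^*)}{\Lambda'}.$$

The bound on the Hessian gives $\Delta_t\le1/2$. Lemma 4.1 gives $\Delta_t\le D_t+\xi$ and $D_{t+1}\le\Delta_t+\xi$.

If $\Delta_t<2C_0T^{-\alpha}$ for some $t$, then $D_{T+1}\le2C_0T^{-\alpha}+2T\xi\lesssim T^{-\alpha}$ and we are done. So assume that $\Delta_t\ge2C_0T^{-\alpha}$ for all $t$.

**Good rounds descend.** Fix a good round and set

$$F(u,s)=\frac{f\big(y_t+u(x^*-y_t)+3Rs\,\hat g_t\big)-f(y_t)}{\Lambda'},\qquad m=\frac{2\eta}{3R},\qquad \rho=\Big(\frac{\Delta_t}{2C_0}\Big)^{1/\alpha}.$$

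On $[-1,1]^2$ the argument of $f$ lies in $\mathbb B(x^*,9R)$. Thus $F$ satisfies the standing assumptions of Lemma 3.1 with $\Delta=\Delta_t$. We have $m^2\le1/T\le\rho\le1/2$, and hypothesis (a) is exactly the inequality $\mu_t\le2\eta$.

The conclusion of the lemma would read $\Delta_t\le\Delta_t/2$, so hypothesis (b) must fail. By (2), $F(0,s)\ge0$ for $s\ge0$. Therefore $F(0,s)<-\rho\Delta_t$ for some $s\in[-m,0]$. This point lies on the second segment searched in round $t$, and Lemma 4.1 gives

$$D_{t+1}\le\Delta_t-(2C_0)^{-1/\alpha}\Delta_t^{1+1/\alpha}+\xi. \tag{12}$$

**Solving the recursion.** We may assume $D_{T+1}>0$. To absorb the search errors, define

$$E_t=D_t+2(T+1-t)\xi,\qquad E_t'=\Delta_t+(2T+1-2t)\xi.$$

Then $0<E_{t+1}\le E_t'\le E_t$ in every round. Since $2T\xi=4/T^3\le\Delta_t$, we also have $\Delta_t\ge E_t'/2$.

In a good round, (12) therefore gives $E_{t+1}\le E_t'\big(1-c'(E_t')^{1/\alpha}\big)$ for an absolute constant $c'>0$. Using $(1-x)^{-1/\alpha}\ge1+x/2$, we obtain

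$$E_{t+1}^{-1/\alpha}\ge(E_t')^{-1/\alpha}+c'/2\ge E_t^{-1/\alpha}+c'/2.$$

There are at least $T/2$ good rounds, so $D_{T+1}=E_{T+1}\le(c'T/4)^{-\alpha}$. ∎

### 4.2 Remaining Proofs

#### 4.2.1 Proof of Lemma 4.1

The first two claims follow directly from the procedure. If it returns $a$ or $b$ without bisecting, then (2) shows that the returned point minimizes $f$ on $[a,b]$.

Otherwise the final interval contains a point $z'$ with $D(z')=0$. This point minimizes $f$ on $[a,b]$: by (2) if $\nabla f(z')\ne0$, and by strictness otherwise. Since $\|z-z'\|\le6R\cdot2^{-K}$,

$$f(z)\le f(z')+\frac{\Lambda}{2R^2}\|z-z'\|^2\le f(z')+\frac{18\Lambda}{T^4}.\qquad∎$$

#### 4.2.2 Proof of Theorem 4.2

By translation and scaling, take $x_1=0$ and $\Lambda=R=1$.

For $p\ge4$ we use the classical lower bound for quadratics (Nemirovsky, 1992). In sufficiently high dimension, every deterministic method with $N$ first-order queries has error $\Omega(1/N^2)$ on some convex quadratic with $\|\nabla^2f\|\le1$ and a minimizer in the unit ball. These functions belong to $\mathcal Q_p(1,1)$.

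For $p\in\{2,3\}$ we hide a smooth well inside a plateau. The slope of the plateau comes from a resisting oracle with local smoothing, as in Guzmán and Nemirovski (2015). We count the output as one more query, and set

$$d=N+1,\qquad a=1/\sqrt d,\qquad \beta=a/(8d),\qquad r=a/4.$$

**The functions.** For an ordering $i_1,\dots,i_d$ of the coordinates and signs $\sigma_1,\dots,\sigma_d$, let $x^*=-a\sum_j\sigma_je_{i_j}$. This is a unit vector. Define

$$q(x)=-\frac a2+\frac a{100}\|x-x^*\|^2,\qquad M_t(x)=\max\Big\{\|x\|^2-4,\ \max_{j\le t}\big(\sigma_j\langle e_{i_j},x\rangle-j\beta\big)\Big\}.$$

Let $h$ be the convolution of $\max\{M_d,q\}$ with a fixed smooth radial probability density supported in $\mathbb B(0,\beta/4)$. Then $h$ is convex and $C^\infty$.

On $\mathbb B(x^*,a/2)$ we have $M_d\le-a/2\le q$. Hence $h=h_0+\frac a{100}\|x-x^*\|^2$ on $\mathbb B(x^*,r)$, where $h_0$ does not depend on the ordering or the signs. Put $\psi=100(h-h_0)/(ar^2)$. Then $\psi=\|x-x^*\|^2/r^2$ on $\mathbb B(x^*,r)$, and convexity gives $\psi\ge1$ outside this ball.

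Fix a smooth non-decreasing function $\chi$ with $\chi(0)=0$ and $\chi=1$ on $[1,\infty)$. For $c_1,\nu>0$, let

$$f=c_1r^p\,\chi(\psi)+\nu\psi.$$

This is a convex function composed with a function of positive derivative. It is therefore strictly quasi-convex, with minimum $f(x^*)=0$.

Everywhere we have $\chi(\psi)=\chi(\|x-x^*\|^2/r^2)$. The $k$-th derivative of this function has norm $O(r^{-k})$ for $k\le p$, uniformly in $d$. So a small absolute constant $c_1$ makes the derivatives of orders $2,\dots,p$ of the first term at most $1/2$ in norm. Choose $\nu$ so that the same holds for the second term on $\mathbb B(0,10)$, for each of the finitely many orderings and signs. Then $f\in\mathcal Q_p(1,1)$.

**The adversary.** At the $t$-th query $z_t$, let $i_t$ be an unused coordinate in which $z_t$ has the largest absolute value. Let $\sigma_t$ be the sign of that coordinate, with either sign allowed at zero.

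On $\mathbb B(z_t,\beta/2)$, the $t$-th affine term is at least as large as all later ones, and it is at least $-a/4$. Furthermore, $q(x)\le-a/4$ when $\|x\|\le3$, and $q(x)\le\|x\|^2-4$ when $\|x\|\ge3$. Thus $\max\{M_d,q\}=M_t$ on this ball. It follows that $\psi(z_t)$ and $\nabla\psi(z_t)$ do not depend on later choices.

Finally, $\sigma_t\langle e_{i_t},z_t-x^*\rangle\ge a>r$, so $f=c_1r^p+\nu\psi$ near $z_t$. The adversary can therefore answer every query consistently with the final function. All queried points, including the output, have error at least $c_1r^p\gtrsim N^{-p/2}$. ∎

## 5 Discussion

With enough bounded derivatives, strictly quasi-convex minimization has the same dimension-free first-order complexity as convex quadratic minimization, up to a logarithmic factor. With only a Lipschitz gradient, it is quadratically harder.

Some gaps remain. The least $p$ that permits the $1/T^2$ rate lies between $4$ and $20$, and we have not optimized the upper end. The exact exponents for $3\le p<20$ are open. For $p\ge20$ the constant in Theorem 4.1 comes from a compactness argument and is not explicit, although the algorithm does not use it. We also do not know whether the logarithmic cost of the line searches is necessary, or how far the results extend to constrained problems.

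## Appendix A: Proof of Lemma 3.4

We prove an exact statement for polynomials and then pass to a limit. Both steps use the fact that pointwise limits of quasi-convex functions are quasi-convex.

**Lemma A.1.** *Let $Q(a,b)$ be a quasi-convex polynomial on $\mathbb R^2$ with $Q(0,0)=0$, $\nabla Q(0,0)=0$, and $Q(a,0)\le0$ for $a\in[0,1]$. Suppose that the lowest-order term of $Q(0,b)$ is $Bb^\ell$, with $B>0$ and $\ell\in\{2,4\}$. Then $Q$ does not depend on $a$.*

The restriction on $\ell$ is needed: the polynomial $(b^2-a)^3$ satisfies the other hypotheses with $\ell=6$.

*Proof.* We start with a claim.

*Claim. If a quasi-convex polynomial $P$ vanishes on the $a$-axis, and $P(0,b)>0$ for all $b$ in some open interval, then $P$ does not depend on $a$.*

Fix $b$ in that interval. The set $\{P\le P(0,b)\}$ is closed and convex, and it contains the $a$-axis and the point $(0,b)$. It therefore contains the line $\mathbb R\times\{b\}$, so $P(\cdot,b)$ is bounded above. A non-constant univariate polynomial that is bounded above tends to $-\infty$ at both ends, and so is not quasi-convex. Thus $P(\cdot,b)$ is constant. Hence $P_a$ vanishes on an open strip, and therefore everywhere. This proves the claim.

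If $Q(\cdot,0)\equiv0$, the claim finishes the proof. Suppose otherwise. Then the lowest-order term of $Q(a,0)$ is $-Aa^n$, with $A>0$ and $n\ge2$. An even $n$ would give a strict local maximum along a line, contrary to quasi-convexity. So $n$ is odd and $n\ge3$.

Every monomial $a^ib^j$ of $Q$ with $j<\ell$ has $i\ge1$. Let $\tau$ be the maximum of $(\ell-j)/i$ over these monomials, so that $\tau\ge\ell/n$. All monomials of $Q$ then satisfy $\tau i+j\ge\ell$. Hence

$$P(a,b)=\lim_{\delta\downarrow0}\delta^{-\ell}Q(\delta^\tau a,\delta b)$$

is the sum of the terms of $Q$ with $\tau i+j=\ell$. It is quasi-convex, it satisfies $P(0,b)=Bb^\ell$, and it depends on $a$ by the choice of $\tau$.

By the claim, $P$ does not vanish on the $a$-axis. So it contains a pure power $a^i$ with $\tau i=\ell$. Since $i\ge n$ and $\tau n\ge\ell$, we get $\tau=\ell/n$.

Every monomial of $P$ now satisfies $\ell i=n(\ell-j)$. As $n$ is odd and $\ell$ is a power of two, $n$ divides $i$. Therefore $i\in\{0,n\}$, and

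$$P(a,b)=Bb^\ell-Aa^n.$$

Then $\nabla P(0,1)=(0,B\ell)$, whereas $P(1,1+\delta)<P(0,1)$ for small $\delta>0$. This contradicts (1). ∎

*Proof of Lemma 3.4.* Suppose the lemma is false. For each $n\ge2$, let $G^{(n)}$ have properties 1–5 with $c_0=1/n$. Let $g^{(n)}_{ij}$, for $i+j\le19$, be its Taylor coefficients at the origin. By Lemma 2.1 and properties 2 and 3, the coefficients $g^{(n)}_{0j}$ are bounded uniformly in $n$.

Let $\theta_n$ be the largest number in $(0,1]$ such that $|g^{(n)}_{ij}|\,\theta_n^i\le1$ whenever $i\ge1$. Along a subsequence, the degree-$19$ Taylor polynomials of $G^{(n)}(\theta_na,b)$ converge coefficientwise to a polynomial $Q$. By property 2, the functions $G^{(n)}(\theta_na,b)$ themselves converge to $Q$ at every point of $\mathbb R^2$. Thus $Q$ is quasi-convex.

Property 1 gives $Q(0,0)=0$ and $\nabla Q(0,0)=0$. Property 5 gives $Q(a,0)\le0$ on $[0,1]$. By properties 3 and 4, $Q(0,\cdot)$ is non-negative on $[-1,1]$ and has a non-zero second or fourth derivative at $0$. Its lowest-order term is therefore a positive multiple of $b^2$ or $b^4$. By Lemma A.1, $Q$ does not depend on $a$.

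Consequently $g^{(n)}_{ij}\theta_n^i\to0$ for all $i\ge1$. If $\theta_n<1$, one of these numbers has absolute value $1$, so $\theta_n=1$ for all large $n$ in the subsequence. Property 5 now gives $Q(0,b)=Q(1,b)\le0$ for $|b|\le1$. This contradicts the positivity of the lowest-order term of $Q(0,b)$. ∎
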